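\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Xz}{X^{(0)}}
\newcommand{\Zz}{Z^{(0)}}
\newcommand{\rz}{\rho^{(0)}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A non-Hermitian Matytsin formula]{A non-Hermitian Matytsin formula for random matrices with a Hermitian source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Hermitian Gaussian $X$, the large deviations of the spectrum of $\Xz+X$ are governed by Matytsin's hydrodynamical action. We show that the same action governs the complex eigenvalues when $\Xz$ is a bounded Hermitian matrix with a limiting spectral measure, and $X$ is a complex elliptic matrix or, for real $\Xz$, a real Ginibre matrix. The result is a large deviation principle at speed $N^2$, with a rate function made up of a planar Coulomb energy, the action and a quadratic transport cost. Large deviation principles are also proved for the non-Hermitian chiral model, by way of the Berezin--Karpelevich integral, and for the single ring model with singular values bounded away from zero and infinity. For complex Ginibre $X$ and arbitrary $\Xz$ we do not find the rate function, but we prove a concentration inequality in Coulomb energy which depends on $\Xz$ only through the logarithm of its Hilbert--Schmidt norm.
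\end{abstract}

\maketitle

\section{Introduction}

Once the global spectral density of a random matrix is known, the next question is how unlikely any other density is. The model answer in the non-Hermitian theory concerns the complex Ginibre matrix $X$, whose $N^2$ entries are independent centred complex Gaussians of variance $\tau/N$. Its eigenvalues form a planar Coulomb gas, and their empirical measure $\mu_N$ is close to $\mu$ with probability roughly $e^{-N^2\cI_0(\mu)}$, where
\begin{equation}\label{I0}
\cI_0(\mu)=\frac1\tau\int|z|^2d\mu-\Sigma(\mu)+\frac12\log\tau-\frac34,\qquad
\Sigma(\mu)=\iint\log|z-w|\,d\mu\,d\mu .
\end{equation}
Precisely, $\mu_N$ satisfies a large deviation principle (LDP) with rate function $\cI_0$ \cite{PH}. For real entries the rate function is $\frac12\cI_0$, on measures symmetric under conjugation \cite{BZ}. Unless stated otherwise, an LDP is at speed $N^2$ in the weak topology, and its rate function has compact level sets.

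The same question can be asked of $Y=\Xz+X$, with $\Xz$ a non-random source. When both matrices are Hermitian the answer is hydrodynamical. The typical density solves the complex Burgers equation, and the cost of going from the spectral measure $\rz$ of $\Xz$ to an arbitrary $\rho$ is determined by the action
\begin{equation}\label{S}
S_\tau(\rz,\rho)=\inf\ \frac12\int_0^\tau dr\int dx\,\rho_r\Big(v_r^2+\frac{\pi^2}3\rho_r^2\Big).
\end{equation}
The infimum is over solutions of $\partial_r\rho_r+\partial_x(\rho_rv_r)=0$ joining $\rz$ to $\rho$. This was found by Matytsin \cite{Ma} and proved in \cite{GZ,Gu}. Forrester and Grela \cite{FG} gave a common hydrodynamical treatment of the Gaussian, chiral, circular and Jacobi evolutions, and used collective variables to derive a chiral action for the Berezin--Karpelevich integral. The asymptotics of that integral were later established by Guionnet and Huang \cite{GH}.

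For non-Hermitian $X$ the eigenvalues no longer evolve autonomously, as they are coupled to the eigenvectors \cite{Bu}, and these methods do not apply. The typical density is known \cite{Sn,HZ,HH,Zh}. Recent large deviation results treat extreme eigenvalues \cite{BLO} and confinement to a half plane \cite{HP} in the absence of a source, and there are predictions for a single eigenvalue in its presence \cite{BP}. We know of no LDP for $\mu_N$ with a general Hermitian source of extensive rank. Our aim is to prove one, and to show that \eqref{S} still determines the rate.

Except in Theorem \ref{T2} and its proof, $\Xz$ is Hermitian, $\|\Xz\|\le R$, and its spectral measure converges to $\rz$. For a measure $\rho$ on the line, let $M_2(\rho)$ be its second moment and $q_\rho\in L^2(0,1)$ its quantile function, so that the Wasserstein distance is $W_2(\rho,\rho')=\|q_\rho-q_{\rho'}\|$. Write $L_h$ for the empirical measure of a vector $h$. If $L_h$ converges in $W_2$ to the distribution of $\theta\in L^2(0,1)$, the Harish-Chandra/Itzykson--Zuber integral has the limit
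\begin{equation}\label{La}
\Lambda(\theta)=\lim_{N\to\infty}\frac2{\beta N^2}\log\int\exp\Big(\frac{\beta N}2\Tr\diag(h)U\Xz U^\dagger\Big)dU ,
\end{equation}
which is the same for orthogonal $(\beta=1)$ and unitary $(\beta=2)$ matrices $U$. Define
\begin{equation}\label{Phi}
\Phi_\tau(\rho)=\frac{M_2(\rho)+M_2(\rz)}{2\tau}-\Lambda(q_\rho/\tau)+\frac12\log\tau-\frac34 .
\end{equation}
For compactly supported measures with $\Sigma$ finite, Matytsin's formula \cite{GZ,Gu} reads
\begin{equation}\label{Mat}
\Phi_\tau(\rho)=S_\tau(\rz,\rho)+\tfrac12\Sigma(\rz)+\tfrac12\Sigma(\rho).
\end{equation}

Let $H_1,H_2$ be independent Hermitian matrices with density proportional to $e^{-N\Tr H^2/2}$, and consider
\begin{equation}\label{Y}
Y=\Xz+\sqrt s\,H_1+i\sqrt t\,H_2,\qquad s\ge0,\quad t>0,\quad\tau=s+t .
\end{equation}
Ginibre noise is the case $s=t$. Write $\mu_{\rm Re}$ for the image of $\mu$ under $z\mapsto\re z$.

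\begin{theorem}\label{T1}
{\rm(i)} The eigenvalues of \eqref{Y} satisfy an LDP with rate function
\begin{equation}\label{I}
\cI(\mu)=\frac1{2t}\int(\im z)^2d\mu-\Sigma(\mu)+\sup_\rho\Big\{\Phi_\tau(\rho)-\frac1{2t}W_2(\rho,\mu_{\rm Re})^2\Big\}.
\end{equation}
The supremum is over $\rho$ with $M_2(\rho)<\infty$, and $\cI(\mu)=\infty$ if $\int|z|^2d\mu=\infty$.

{\rm(ii)} If $s>0$ then $\cI$ has exactly one zero, and for each closed convex $K\subset\mathbb C$ with non-empty interior,
$$
\lim_{N\to\infty}N^{-2}\log\PP(\text{all eigenvalues lie in }K)=-\min_{\mu(K)=1}\cI(\mu).
$$

{\rm(iii)} Let $\Xz$ be real, and let $X$ have independent centred real Gaussian entries of variance $\tau/N$. The eigenvalues of $\Xz+X$ satisfy an LDP on the measures symmetric under conjugation, with rate function $\frac12\cI$ taken at $s=t=\tau/2$.
\end{theorem}

Since $\Phi_\tau$ is continuous, the supremum may be restricted to bounded densities of compact support. So if $\Sigma(\rz)$ is finite we can substitute \eqref{Mat} in \eqref{I}. A one-dimensional fluid then moves from $\rz$ to $\rho$ for time $\tau$, and from its action one subtracts that of a pressureless motion from $\rho$ to $\mu_{\rm Re}$ in time $t$. With $K$ a half plane, (ii) gives the exponential order of the probability that the linear system $\dot u=Yu$ is stable.

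Uniqueness of the zero comes from a result valid for every source. For any complex $N\times N$ matrix $\Xz$, put $|B|^2=B^\dagger B$ and
\begin{equation}\label{U}
\cU(z)=\frac12\sup_{\eta>0}\Big\{\frac1N\log\det\big(|\Xz-z|^2+\eta\big)-\frac\eta\tau\Big\}.
\end{equation}
This is the logarithmic potential $\int\log|z-w|\,d\mu_*(w)$ of a probability measure $\mu_*$, the Brown measure of the corresponding free sum \cite{Zh}. For a signed measure $\sigma$ of total mass zero, let $\cE(\sigma)=-\Sigma(\sigma)\ge0$ be its Coulomb energy.

\begin{theorem}\label{T2}
Let $\Xz$ be any complex $N\times N$ matrix, and $X$ a complex Ginibre matrix with entries of variance $\tau/N$. Let $\tilde\mu_N$ be the empirical measure of $\Xz+X$, with each eigenvalue spread uniformly over the circle of radius $\sqrt\tau/N$ about it. Put $a^2=\Tr|\Xz|^2/(N\tau)$. For every integer $1\le k\le N/2$,
\begin{equation}\label{conc}
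\PP\Big(\cE(\tilde\mu_N-\mu_*)>\frac{15k\ell}N\Big)\le3e^{-k^2\ell},\qquad\ell=\log\frac{eN(1+a^2)}k .
\end{equation}
\end{theorem}

Recall that $|\int f\,d\sigma|^2\le\frac1{2\pi}\|\nabla f\|_2^2\,\cE(\sigma)$. With $a,\tau$ bounded and $k$ a small multiple of $N$, \eqref{conc} shows that \'Sniady's convergence theorem \cite{Sn} holds with exceptional probability $e^{-cN^2}$. With $k=1$ it bounds the energy by $O(\log N/N)$, as is known for Coulomb gases \cite{CHM}, and this persists for polynomially small noise. Earlier quantitative results for general sources, such as \cite{VZ}, estimate the determinant at one point at a time by means of the small singular values. The proof of \eqref{conc} needs no estimate on the smallest singular value.

The mechanism behind Theorem \ref{T1} is that the source enters the joint law of the eigenvalues only through the diagonal of $U\Xz U^\dagger$. For $s=0$ this goes back to Fyodorov and Khoruzhenko \cite{FK}, and the LDP for that diagonal is due to Belinschi, Guionnet and Huang \cite{BGH}. In Section \ref{S2} we prove the latter by an argument which also covers rectangular matrices, and couple it to a Coulomb gas. Section \ref{S3} contains the proof of Theorem \ref{T1}, apart from uniqueness. Sections \ref{S4} and \ref{S5} give LDPs for the chiral and single ring models. Theorem \ref{T2} and uniqueness are proved in Section \ref{S6}. Whether an LDP holds for a general non-Hermitian source, even a normal one, is left open.

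\section{Harish-Chandra/Itzykson--Zuber and Berezin--Karpelevich integrals}\label{S2}

\subsection{Asymptotics and concavity}
In the chiral case the source $\Zz$ is a complex $n\times m$ matrix with $n\ge m$, $n/m\to1+\hat a<\infty$ and $\|\Zz\|\le R$. We assume that the empirical measure of its singular values converges, and we read $N=m$, $\beta=2$. With $\diag(h)$ of size $n\times m$ and $U,V$ Haar unitary, the analogue of \eqref{La} for $\theta\ge0$ is
\begin{equation}\label{Lc}
\Lambda^{\rm c}(\theta)=\lim_{m\to\infty}\frac1{m^2}\log\int\exp\big(m\re\Tr\diag(h)^\dagger U\Zz V\big)\,dU\,dV .
\end{equation}
The limits \eqref{La} and \eqref{Lc} exist for bounded spectra with bounded limiting densities, and depend only on these densities and on $\hat a$ \cite{GZ,GH}. By the Cauchy--Schwarz inequality in the exponent, the quantities under the limits are locally Lipschitz in both spectra for $W_2$, uniformly in $N$. The limits therefore exist in the generality stated. The function $\Lambda$ is convex on $L^2(0,1)$, depends only on the distribution of $\theta$, and is $R$-Lipschitz for the $L^1$ norm.

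Let $\Delta$ be the Vandermonde product, and let $I(h)$, $I^{\rm c}(h)$ be the integrals in \eqref{La}, with $\beta=2$, and \eqref{Lc}. Let $a_j$ be the eigenvalues or singular values of the source. The classical evaluations of the two integrals give, as functions of $h$,
\begin{align}
e^{-N|h|^2/2}\Delta(h)I(h)&\propto\det\big[e^{-N(h_i-a_j)^2/2}\big],\label{KM1}\\
e^{-m|h|^2/2}\Delta(h^2)\prod_ih_i^{n-m+1/2}\,I^{\rm c}(h)&\propto\det\big[\sqrt{h_ia_j}\,I_{n-m}(mh_ia_j)e^{-m(h_i^2+a_j^2)/2}\big],\label{KM2}
\end{align}
with $I_{n-m}$ the modified Bessel function. The right sides are Dirichlet heat kernels in the convex domains $h_1<\dots<h_N$ and $0<h_1<\dots<h_m$. The second has the potential $\sum_i((n-m)^2-\frac14)/2h_i^2$, which is convex if $n>m$. Such kernels are log-concave, by the Trotter formula and Pr\'ekopa's theorem \cite[\S6]{BL}. Hence so are the left sides, by continuity also for coincident $a_j$. We use this only to deduce properties of the limits, so the restrictions $\beta=2$ and $n>m$ lose nothing.

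\subsection{The diagonal entries}
Let $B=U\Xz U^\dagger$ and $d_j=B_{jj}$. In the chiral case let $B=U\Zz V$ and $d_j=|B_{jj}|$. Denote the law of $d$ by $\pi_N$, and define
\begin{equation}\label{J}
J(\nu)=\sup_\theta\{\langle\theta,q_\nu\rangle-\Lambda(\theta)\},\qquad
J^{\rm c}(\nu)=\sup_{\theta\ge0}\{\langle\theta,q_\nu\rangle-\Lambda^{\rm c}(\theta)\}.
\end{equation}
By rearrangement and continuity, it is enough to take $\theta$ bounded and non-decreasing.

\begin{proposition}\label{P1}
The measure $L_d$ satisfies an LDP on the probability measures on $[-R,R]$, with rate function $\frac\beta2J$. In the chiral case it satisfies an LDP on the probability measures on $[0,R]$, with rate function $J^{\rm c}$.
\end{proposition}

\begin{proof}
Let $h$ discretise a bounded non-decreasing $\theta$. As $d$ is exchangeable, sorting it increases $\E e^{\beta Nh\cdot d/2}$ by at most the factor $N!$. In the chiral case the phases of the $B_{jj}$ are uniform and independent given $d$, so replacing $\re B_{jj}$ by $d_j$ costs a factor $e^{O(m\log m)}$. Chebyshev's inequality and compactness give the upper bound.

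For the lower bound, divide the indices into $K$ blocks of size $N/K+O(1)$, and let $\bar B$ be the vector of block averages of the $B_{jj}$. Its limiting logarithmic Laplace transform is $\Lambda_K(\theta)=\Lambda(\theta)$, with $\theta\in\mathbb R^K$ viewed as a step function. In the chiral case it is $\Lambda_K(\theta)=\Lambda^{\rm c}(|\theta|)$, with $\theta\in\mathbb C^K$. We claim that $\Lambda_K$ is differentiable. As it is convex, it suffices to find two-sided derivatives along a spanning set of directions.

Fix $\theta$, which in the chiral case we may take non-negative, and merge the blocks into classes according to the value of $\theta$. First vary the values on the classes, keeping a zero value fixed in the chiral case. Perturb $h$ into the open chamber and translate each class rigidly. The factors on the left of \eqref{KM1} or \eqref{KM2} which vanish with the perturbation are unchanged by these translations. Divide by them, remove the perturbation and let $N\to\infty$. It follows that, locally in these directions, $\Lambda_K$ plus a smooth function is concave. Being also convex, $\Lambda_K$ is differentiable along them.

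Next let $\psi$ be real with mean zero on each class, and let $\Psi$ be the corresponding diagonal matrix. Conjugate $B$ by a block diagonal matrix $W$, with independent Haar blocks from $SO$ or $SU$ on the classes. (In the chiral case the left factor is extended by the identity.) This preserves the law of $B$ and the exponent at $\theta$. The function $W\mapsto\re\Tr\Psi^\dagger WBW^\dagger$ has mean zero and is $C\sqrt N$-Lipschitz. Gaussian concentration on these groups \cite[\S4.4]{AGZ} gives
\begin{equation}\label{tie}
\Lambda_K(\theta\pm\epsilon\psi)\le\Lambda_K(\theta)+C\epsilon^2,
\end{equation}
so the derivative along $\psi$ is zero. In the chiral case \eqref{tie} also holds for all complex $\psi$ supported on the zero class, by multiplying $B$ on the left only. It holds for imaginary $\psi$ on the other classes because $|\theta+\epsilon\psi|=\theta+O(\epsilon^2)$ there. This proves the claim.

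By the G\"artner--Ellis theorem $\bar B$ satisfies an LDP with rate function $\frac\beta2\Lambda_K^*$. At the vector $\bar q$ of block averages of $q_\nu$, the value $\Lambda_K^*(\bar q)$ is at most $J(\nu)$, respectively $J^{\rm c}(\nu)$. Finally, conjugate $B$ by independent Haar matrices on the $K$ blocks. This changes neither its law nor $\bar B$, and each diagonal entry then has conditional mean square distance $O(1/N)$ from its block average. Hence, for fixed $\delta>0$ and $K$ large,
$$
\PP(W_2(L_d,\nu)<\delta)\ge\tfrac12\PP(\|\bar B-\bar q\|<\delta/3)
$$
for all large $N$. This gives the lower bound.
\end{proof}

\subsection{A Coulomb gas coupled to the diagonal}
The eigenvalue laws of the complex ensembles below all have one form. Let $\mathbb K\subset\mathbb R^r$ be closed and convex with non-empty interior. Let $w(d,\xi)$ and $u(d,\xi)$ be locally Lipschitz complex functions of polynomial growth on $[-R,R]\times\mathbb K$. Assume that for each $L$, uniformly in $d$, $\eta>0$ and $c\in\mathbb C$,
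\begin{equation}\label{H}
{\rm Leb}\{|\xi|\le L:\ |w(d,\xi)-c|<\eta\ \text{ or }\ |u(d,\xi)|<\eta\}\le C_L\,\eta^{1/2}.
\end{equation}
Let $V_0(d,\xi)\ge c_1|\xi|^2-c_2$ be continuous, with $c_1>0$. Put $V_N=V_0-\alpha_N\log|u|$, where $0\le\alpha_N\to\alpha$, and define $V$ in the same way using $\alpha$. When $u$ is not mentioned it equals $1$. Consider the unnormalised measure
\begin{equation}\label{Q}
Q_N=|\Delta(w)|^2\,e^{-N\sum_jV_N(d_j,\xi_j)}\,\pi_N(dd)\,d\xi,\qquad w_j=w(d_j,\xi_j).
\end{equation}

\begin{proposition}\label{P2}
Suppose $L_d$ satisfies an LDP under $\pi_N$ with rate function $J$. Under $Q_N$, the empirical measure $\gamma_N$ of the $(d_j,\xi_j)$ satisfies the large deviation upper and lower bounds with
$$
\mathcal G(\gamma)=J(\nu_\gamma)+\int V\,d\gamma-\Sigma(w_*\gamma).
$$
Here $\nu_\gamma$ is the first marginal, and $\mathcal G=\infty$ if $\int V\,d\gamma=\infty$. The level sets of $\mathcal G$ are compact.
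\end{proposition}

\begin{proof}
For points $p,p'$ put $\Gamma_N(p,p')=-\log|w(p)-w(p')|+\frac12V_N(p)+\frac12V_N(p')$, and define $\Gamma$ using $V$. The density in \eqref{Q} is $\exp(-\sum_{i\ne j}\Gamma_N-\sum_jV_N)$. We have $\int e^{-V_N}d\xi\le C$ and $\Gamma_N\ge c(|\xi|^2+|\xi'|^2)-C$. This gives exponential tightness and, with lower semicontinuity, compact level sets. Replace $|u|$ by $|u|+1/L$ in $\Gamma$ and truncate above at $L$. The result $\Gamma^L$ is bounded and continuous, increases to $\Gamma$, and satisfies $\Gamma_N\ge\Gamma^L-o(1)$ uniformly. The upper bound follows from that for $L_d$ on letting $L\to\infty$.

For the lower bound let $\mathcal G(\gamma)<\infty$. We first regularise $\gamma$ without changing $\nu=\nu_\gamma$. Let $(d,\xi)$ have law $\gamma$, and let $\zeta$ be independent and uniform on a fixed ball in $\mathbb K$. By \eqref{H}, the average of $\Gamma((d,\zeta),p')$ over $\zeta$ is at most $C+\frac12V(p')$. So replacing $\xi$ by $\zeta$ on $\{|\xi|>L\}$ increases $\iint\Gamma$ by $o(1)$ as $L\to\infty$. We may thus assume $\xi$ bounded.

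Now replace $\xi$ by $(1-\epsilon)\xi+\epsilon\zeta$. The new value $w^\epsilon$ is within $C\epsilon$ of $w$, and \eqref{H} gives $\E_\zeta\log_-|w^\epsilon-c|\le C\log(1/\epsilon)$ for all $c$. Separating the cases $|w-w'|\le4C\epsilon$ and $|w-w'|>4C\epsilon$, we get
$$
\E_{\zeta,\zeta'}\log_-|w^\epsilon-w'^\epsilon|\le C'(1+\log_-|w-w'|),
$$
and similarly for $u$. By dominated convergence $\iint\Gamma$ converges as $\epsilon\to0$. We may thus assume that $\xi$ has a bounded conditional density given $d$.

Realise $\gamma$ as the law of $(q_\nu(\omega),\xi)$, with $\omega$ uniform on $(0,1)$ and $\xi$ having a bounded density given $\omega$. For $d_1\le\dots\le d_N$, draw the $\xi_j$ independently from the law of $\xi$ given $(j-1)/N<\omega\le j/N$. Their joint density is at most $C^N$. If $L_d\to\nu$ then $\gamma_N\to\gamma$ in probability. By \eqref{H} the logarithms are uniformly integrable, so $N^{-2}(\sum_{i\ne j}\Gamma_N+\sum_jV_N)\to\iint\Gamma\,d\gamma\,d\gamma$ in probability. Hence for each neighbourhood $\mathcal O$ of $\gamma$ and $\delta>0$ there is $\delta'>0$ such that, for large $N$,
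$$
Q_N(\gamma_N\in\mathcal O)\ge\tfrac12C^{-N}e^{-N^2(\iint\Gamma\,d\gamma\,d\gamma+\delta)}\,\pi_N(W_2(L_d,\nu)<\delta').
$$
The lower bound for $L_d$ completes the proof.
\end{proof}

\section{Gaussian ensembles}\label{S3}

\subsection{The joint law of the eigenvalues}
Write $z_j=x_j+iy_j$ for the eigenvalues of \eqref{Y}, and put $c=t/\tau$ and $\sigma^2=st/\tau$. Let $P_N$ be the law of $cd+\sigma g$, where $d$ has law $\pi_N$ and the $g_j$ are independent centred real Gaussians of variance $1/N$.

\begin{proposition}\label{P3}
The eigenvalues of \eqref{Y} have the joint law
\begin{equation}\label{law}
C_N\,\tau^{-N^2/2}\,e^{-\frac N{2\tau}\Tr(\Xz)^2}\,|\Delta(z)|^2\,e^{\frac N{2t}(|x|^2-|y|^2)}\,P_N(dx)\,dy,
\end{equation}
where $C_N$ depends only on $N$, and $\log C_N=\frac34N^2+O(N\log N)$.
\end{proposition}

\begin{proof}
Let $s>0$. Conjugating $\Xz$ by a Haar unitary matrix does not alter the law of the eigenvalues. Then $Y=H+iH'$, where $H$ has an invariant density $p$ and $H'=\sqrt tH_2$. The Schur decomposition $Y=U(\diag(z)+T)U^\dagger$ has Jacobian proportional to $|\Delta(z)|^2$. In the Schur basis $H=\diag(x)+\frac12(T+T^\dagger)$, and taking the real part of $\Tr Y^2$ gives
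$$
\Tr H'^2=\Tr H^2-|x|^2+|y|^2 .
$$
Integrating over $T$ is the same as integrating over the off-diagonal entries of $H$. Up to a factor depending only on $N$, the eigenvalue density is therefore $t^{-N^2/2}|\Delta(z)|^2e^{\frac N{2t}(|x|^2-|y|^2)}$ times the density at $x$ of the diagonal of $H$ under $p(H)e^{-N\Tr H^2/2t}dH$. Completing the square, this last measure has mass $(t/\tau)^{N^2/2}e^{-N\Tr(\Xz)^2/2\tau}$, and after normalisation it is the law of $cU\Xz U^\dagger+\sigma H_1$. This proves \eqref{law}.

The Ginibre case $\Xz=0$, $s=t=\frac12$ gives
$$
C_N^{-1}=(2\pi N)^{N/2}N^{-N(N+1)/2}\prod_{j=1}^Nj! ,
$$
and Stirling's formula gives the estimate. The case $s=0$ follows by taking a weak limit.
\end{proof}

\subsection{The rate function}
Apart from its prefactor and a factor $e^{O(N\log N)}$, \eqref{law} is the image of \eqref{Q} with
$$
\xi=(g,y),\qquad w=cd+\sigma g+iy,\qquad V=\frac{g^2}2+\frac{y^2-(cd+\sigma g)^2}{2t}.
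$$
The coefficient of $g^2$ in $V$ is $t/2\tau>0$, and \eqref{H} holds because $\im w=y$. Propositions \ref{P1} and \ref{P2} and the contraction principle give an LDP with rate function
\begin{equation}\label{Ia}
-\Sigma(\mu)+\frac1{2t}\int(y^2-x^2)\,d\mu+\Theta(\mu_{\rm Re})+\frac{M_2(\rz)}{2\tau}+\frac12\log\tau-\frac34 ,
\end{equation}
infinite unless $\mu$ has a finite second moment. Here $\Theta(\kappa)$ is the infimum of $J(\text{law of }d)+\frac12\E g^2$ over pairs of random variables such that $cd+\sigma g$ has law $\kappa$.

By rearrangement, the Legendre transform $\Lambda^*(p)$ on $L^2(0,1)$ equals $J$ at the distribution of $p$. It is infinite unless $|p|\le R$. For a given law of $d$ the monotone coupling with $\kappa$ is optimal, so
\begin{align}
\Theta(\kappa)&=\inf\big\{\Lambda^*(p)+\tfrac12\|g\|^2:\ cp+\sigma g=q_\kappa\big\}\label{Th1}\\
&=\sup_\theta\big\{\langle\theta,q_\kappa\rangle-\Lambda(c\theta)-\tfrac12\sigma^2\|\theta\|^2\big\}.\label{Th2}
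\end{align}
The second line is Fenchel duality for a sum of continuous convex functions. Again $\theta$ may be taken non-decreasing, so we can write $\theta=q_\rho/t$. Since $\sigma^2/t^2=1/t-1/\tau$,
$$
\Theta(\kappa)-\frac{M_2(\kappa)}{2t}=\sup_\rho\Big\{\frac{M_2(\rho)}{2\tau}-\Lambda(q_\rho/\tau)-\frac1{2t}W_2(\rho,\kappa)^2\Big\}.
$$
Substituting in \eqref{Ia} gives \eqref{I}, and proves Theorem \ref{T1}(i).

For $s>0$ we may instead use $\xi=(x,y)$, with $g=(x-cd)/\sigma$, and take $\mathbb K=K$. The large deviation bounds for the total mass of $Q_N$ then give the limit in Theorem \ref{T1}(ii).

As a first illustration, let $\Xz=0$ and $s>0$. Then $\Lambda=0$, and the supremum in \eqref{I} equals $M_2(\mu_{\rm Re})/2s+\frac12\log\tau-\frac34$. We recover the rate function of the elliptic ensemble \cite{PH}, and \eqref{I0} when $s=t$. As a second, let $\rz$ be uniform on $[-b,b]$. For equally spaced $a_j$ the determinant in \eqref{KM1} is of Vandermonde type, and so
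$$
\Lambda(q_\rho/\tau)=\frac12\iint\log\frac{\sinh(b(x-x')/\tau)}{b(x-x')/\tau}\,d\rho(x)\,d\rho(x').
$$
For general $\rz$, a numerical method for $\Lambda$ is given in \cite{MM}.

\subsection{Real entries}
We now prove Theorem \ref{T1}(iii), so $c=\frac12$ and $\sigma^2=\tau/4$. The eigenvalues of $\Xz+X$ have density
$$
D_N(z)=\E\Big[\exp\Big(\frac N\tau\Tr\Xz X-\frac N{2\tau}\Tr(\Xz)^2\Big)\,\Big|\,X\text{ has eigenvalues }z\Big]
$$
with respect to those of $X$. Use the real Schur decomposition $X=O(Z+T)O^T$ \cite{Ed}. Here $Z$ is block diagonal, with a $1\times1$ block for each real eigenvalue and, for each pair $x\pm iy$, a block
$$
\begin{bmatrix}x+e_1&e_2+f\\e_2-f&x-e_1\end{bmatrix},\qquad f^2=y^2+|e|^2 .
$$
Given the eigenvalues, $O$, $T$ and the vectors $e$ are independent. The matrix $O$ is Haar distributed, and the entries of $T$ above the blocks are Gaussian with variance $\tau/N$. Each $e\in\mathbb R^2$ has density proportional to $e^{-2N|e|^2/\tau}(y^2+|e|^2)^{-1/2}$.

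Let $B=O^T\Xz O$ have diagonal $d$, and let $\bar d$ be obtained by averaging $d$ over each block. Let $b\in\mathbb R^2$ be the coordinates of the traceless part of a $2\times2$ diagonal block of $B$. Averaging over $T$ gives the factor
$$
\exp\frac N{4\tau}\Big(\Tr(\Xz)^2-|\bar d|^2-2\sum_{\rm pairs}|b|^2\Big).
$$
Averaging over $e$ gives $e^{N|b|^2/2\tau}\psi(b/2)/\psi(0)$ for each pair. Here $\psi(b)=\E(y^2+|b+\zeta|^2)^{-1/2}$, with $\zeta$ a planar Gaussian of variance $\tau/4N$ in each coordinate. For $|b|\le R$ we have $(y^2+C)^{-1/2}\le\psi(b)\le\min(|y|^{-1},C\sqrt N)$, so the ratio is $N^{O(1)}$ uniformly in $y$. The terms in $|b|^2$ cancel, leaving
\begin{equation}\label{DN}
D_N(z)=e^{O(N\log N)}\,e^{-\frac N{4\tau}\Tr(\Xz)^2+\frac N\tau|x|^2}\ \E\,e^{-\frac N{4\tau}|\bar d-2x|^2}.
\end{equation}

Suppose $L_x\to\kappa$ in $W_2$. As $x$ is constant on blocks, $|\bar d-2x|\le|d-2x|$. By exchangeability, Proposition \ref{P1} and \eqref{Th1}, the expectation in \eqref{DN} is at least $e^{-N^2(\Theta(\kappa)+o(1))/2}$. In the other direction, for any $h$ constant on blocks,
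$$
-\frac1{4\tau}|\bar d-2x|^2\le\frac12h\cdot(d-2x)+\frac\tau4|h|^2 .
$$
Order the blocks by $x$, and let $h$ discretise a bounded continuous non-decreasing $\theta$. Then \eqref{La} and \eqref{Th2} give the matching upper bound. Therefore
$$
\frac2{N^2}\log D_N\to F(\kappa):=\frac2\tau M_2(\kappa)-\Theta(\kappa)-\frac{M_2(\rz)}{2\tau}.
$$

On expanding the square in \eqref{DN}, $x$ occurs only through $Nx\cdot\bar d/\tau$, with $|\bar d_j|\le R$. Hence $F$ is Lipschitz for $W_1$, the convergence holds whenever $L_x\to\kappa$ in $W_1$, and $|\log D_N|\le CN^2(1+\int|z|\,d\mu_N)$. The LDP of \cite{BZ} holds in the $W_1$ topology, because $\sum_j|z_j|^2\le\Tr X^TX$ gives exponential tightness there. The same inequality gives the moment condition in Varadhan's lemma. Tilting by $D_N$ yields an LDP with rate function $\frac12(\cI_0(\mu)-F(\mu_{\rm Re}))$, which is half of \eqref{Ia}. This proves (iii).

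\section{Chiral Gaussian ensembles}\label{S4}

Let $\Zz$ be as in Section \ref{S2}, and let $Z$ be an $n\times m$ matrix of independent centred complex Gaussians of variance $\tau/m$. The chiral counterpart of \eqref{Y} with $s=0$ is
\begin{equation}\label{Dir}
\begin{bmatrix}0&\Zz+iZ\\(\Zz)^\dagger+iZ^\dagger&0\end{bmatrix}.
\end{equation}
For $\Zz$ a multiple of the identity this is Stephanov's model of the Dirac operator with a chemical potential \cite{St}. It has $n-m$ zero eigenvalues. The others are $\pm\sqrt{w_j}$, where $w_1,\dots,w_m$ are the eigenvalues of $((\Zz)^\dagger+iZ^\dagger)(\Zz+iZ)$.

\begin{theorem}\label{T3}
Suppose $\|\Zz\|\le R$, the singular value distribution of $\Zz$ converges, and $n/m\to1+\hat a$. The empirical measure of the $w_j$ satisfies an LDP at speed $m^2$, with rate function
$$
\cI^{\rm c}(\mu)=-\Sigma(\mu)-\frac1\tau\int\re w\,d\mu+\inf_\gamma\Big\{J^{\rm c}(\nu_\gamma)-\hat a\int\log\big(b+\sqrt{b^2-|w|^2}\big)\,d\gamma\Big\}-c_0 .
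$$
Here $b=2d^2-\re w$, and $\gamma$ runs over the probability measures on $\{(d,w):|\re\sqrt w|\le d\le R\}$ with second marginal $\mu$. The constant $c_0$ makes the minimum zero, and $\cI^{\rm c}(\mu)=\infty$ if $\int|w|\,d\mu=\infty$. If $\hat a=0$, the infimum equals $J^{\rm c}$ at the image of $\mu$ under $w\mapsto|\re\sqrt w|$.
\end{theorem}

\begin{proof}
First replace $\Zz$ by a random $H$ with a compactly supported bi-unitarily invariant density. Put $C=H+iZ$ and $D=H^\dagger+iZ^\dagger$. The generalised Schur decomposition is
$$
C=U\begin{bmatrix}\diag(x)+T_1\\0\end{bmatrix}V^\dagger,\qquad
D=V\begin{bmatrix}\diag(y)+T_2&T_3\end{bmatrix}U^\dagger,
$$
with $x,y\in\mathbb C^m$ and $T_1,T_2$ strictly upper triangular. Then $w_j=x_jy_j$, and the Jacobian is proportional to $|\Delta(w)|^2\prod_j|x_j|^{2(n-m)}$ \cite{Os}.

Since $H=\frac12(C+D^\dagger)$, the matrix $U^\dagger HV$ has diagonal $d=\frac12(x+\bar y)$, and $T_1,T_2,T_3$ parametrise its other entries. Moreover $\Tr|Z|^2=\Tr|H|^2-\sum_j\re w_j$. Put $\xi=\frac12(x-\bar y)$, integrate over $T_1,T_2,T_3$, and let the law of $H$ tend to that of $U\Zz V$. A common rotation of $d_j$ and $\xi_j$ leaves $w_j$ and $|x_j|$ unchanged, so we may take $d_j\ge0$. Thus the law of the $w_j$ is proportional to the image of \eqref{Q} with $\xi\in\mathbb C$ and
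$$
w=(d+\xi)(d-\bar\xi),\qquad V_0=-\frac{\re w}\tau=\frac{|\xi|^2-d^2}\tau,\qquad u=d+\xi,\qquad\alpha_m=\frac{2(n-m)}m .
$$
Condition \eqref{H} holds since $\re w=d^2-|\xi|^2$. So Propositions \ref{P1} and \ref{P2} apply.

It remains to carry out the contraction. We have $4d^2=|x|^2+|y|^2+2\re w$ and $|x||y|=|w|$. A pair $(d,w)$ is therefore attained exactly when $b\ge|w|$, that is when $d\ge|\re\sqrt w|$. The possible values of $|u|^2=|x|^2$ are then $b\pm\sqrt{b^2-|w|^2}$, and the larger is optimal. This gives $\cI^{\rm c}$. For $\hat a=0$ the smallest admissible $d$ is optimal, because by \eqref{J} $J^{\rm c}$ is non-decreasing in $q_\nu$.
\end{proof}

\section{Circular ensembles}\label{S5}

The multiplicative counterpart of \eqref{Y} with $s=0$ is $Y=Ue^{\Xz}$, with $U$ Haar unitary. This is the model of the single ring theorem \cite{GKZ}, with prescribed singular values in $[e^{-R},e^R]$. For $\mu$ supported in the annulus $e^{-R}\le|z|\le e^R$, let $\nu$ be its image under $z\mapsto\log|z|$, and $\bar\mu$ its average over rotations. Put $\theta_0(\omega)=2\omega$ for $\omega\in(0,1)$.

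\begin{theorem}\label{T4}
Let $\Xz$ be Hermitian with $\|\Xz\|\le R$ and with a limiting spectral measure. The eigenvalues of $Ue^{\Xz}$ satisfy an LDP on the measures on this annulus, with rate function
\begin{align}
\cI^\circ(\mu)&=-\Sigma(\mu)+J(\nu)+\Lambda(\theta_0)\label{Io}\\
&=\cE(\mu-\bar\mu)+\big(J(\nu)+\Lambda(\theta_0)-\langle\theta_0,q_\nu\rangle\big).\label{Io2}
\end{align}
It has exactly one zero.
\end{theorem}

\begin{proof}
We first derive the joint law, a form of the relation between eigenvalues and singular values in \cite{KK}; see also \cite{FS}. For a bi-unitarily invariant matrix density $p$, put $P(r)=\int p(\diag(r)+T)\,dT$, with $T$ strictly upper triangular. By the Schur decomposition the eigenvalue density is proportional to $|\Delta(z)|^2P(|z_1|,\dots,|z_N|)$. The diagonal $r$ in the QR decomposition has density proportional to $P(r)\prod_jr_j^{2(N-j)+1}$. Let $\tilde\pi$ be the law of $(\log r_j)$, and put $\delta_j=N-j$. With $z_j=e^{d_j+i\xi_j}$, the eigenvalue law is then
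\begin{equation}\label{qr}
\frac1{N!}|\Delta(z)|^2e^{-2\delta\cdot d}\,\tilde\pi(dd)\prod_j\frac{d\xi_j}{2\pi}.
\end{equation}
This passes to the limit in which the singular values are fixed at $e^{a_j}$. The constant depends only on $N$, and is read off from the case $a=0$.

The leading principal minors of $Y^\dagger Y$ are $r_1^2\cdots r_j^2$. For a partition $\lambda$, the Gelfand--Naimark formula states that $\E\prod_jr_j^{2\lambda_j}=s_\lambda(e^{2a})/s_\lambda(1^N)$, with $s_\lambda$ the Schur polynomial. Comparing the determinant formula for $s_\lambda$ with that for the Harish-Chandra/Itzykson--Zuber integral gives
$$
\int e^{2\lambda\cdot d}\,\tilde\pi(dd)=\frac{\Delta(2a)}{\Delta(e^{2a})}\int e^{2(\lambda+\delta)\cdot d}\,\pi_N(dd).
$$
These are all the joint moments of the minors, so $\tilde\pi=e^{2\delta\cdot d}\pi_N/\!\int e^{2\delta\cdot d}d\pi_N$. By \eqref{La} the denominator is $e^{N^2(\Lambda(\theta_0)+o(1))}$. Substitute in \eqref{qr}, and apply Propositions \ref{P1} and \ref{P2} with $\mathbb K=[0,2\pi]$, $w=e^{d+i\xi}$ and $V=0$. This gives \eqref{Io}.

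The average of $\log|z-w|$ over rotations of $w$ is $\max(\log|z|,\log|w|)$. Hence $\iint\log|z-w|\,d\mu\,d\bar\mu=\Sigma(\bar\mu)=\langle\theta_0,q_\nu\rangle$, which gives \eqref{Io2}. Both terms in \eqref{Io2} are non-negative. They vanish exactly when $\mu=\bar\mu$ and $q_\nu$ is a subgradient of $\Lambda$ at $\theta_0$.

Let $\psi$ be Lipschitz and $\theta_\epsilon=\theta_0+\epsilon\psi$, which is increasing for small $\epsilon$. By \eqref{KM1},
$$
\Lambda(\theta_\epsilon)-\frac12\|\theta_\epsilon\|^2+\frac12\iint\log\frac{\theta_\epsilon(\omega)-\theta_\epsilon(\omega')}{\theta_0(\omega)-\theta_0(\omega')}\,d\omega\,d\omega'
$$
is concave in $\epsilon$. The last two terms are smooth, so the convex function $\Lambda(\theta_\epsilon)$ is differentiable at $\epsilon=0$. As such $\psi$ are dense, the subgradient is unique.
\end{proof}

Some lower bound on the singular values is needed. If they all equal $1$, the eigenvalues lie on the unit circle. If just one is changed to $0$, the non-zero eigenvalues have density proportional to $|\Delta(z)|^2$ in the unit disc \cite{ZS}, and the rate function is different.

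\section{Gaussian ensembles with an arbitrary source}\label{S6}

We now prove Theorem \ref{T2}. By scaling we take $\tau=1$, and we put $\epsilon=k/N$ and $Y=\Xz+X$. The proof rests on two exact formulas, which have been used to study correlations of a fixed number of eigenvalues \cite{LZ,MO}. Here we use them with $k$ as large as $N/2$.

\subsection{Two exact formulas}
The first is a duality \cite{Gr,LZ}. If $G$ is a $k\times k$ matrix of independent centred complex Gaussians of variance $1/N$, and $\eta_1,\dots,\eta_k$ are the eigenvalues of $G^\dagger G$, then
\begin{equation}\label{dual}
\E|\det(Y-z)|^{2k}=\E\prod_{j=1}^k\det\big(|\Xz-z|^2+\eta_j\big).
\end{equation}

The second is one step of the Schur decomposition, whose Jacobian is a squared characteristic polynomial \cite{MO}. Let $B$ be an $n\times n$ matrix, and let $X_n$ be $n\times n$ with independent centred complex Gaussian entries of variance $1/N$. Let $v$ be a uniform unit vector in $\mathbb C^n$, and $B_v$ the compression of $B$ to $v^\perp$. Write $z_i$ for the eigenvalues of $B+X_n$ and $z_l'$ for those of $B_v+X_{n-1}$. For $f\ge0$,
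\begin{equation}\label{step}
\E\sum_i\frac{f(z_i;\{z_l\}_{l\ne i})}{\prod_{l\ne i}|z_i-z_l|^2}
=\frac{N^n}{\pi(n-1)!}\int\E\Big[e^{-N\|(B-z)v\|^2}f(z;\{z'_l\})\Big]d^2z .
\end{equation}

We also need some properties of \eqref{U}. Taking $\eta=1$ shows $\cU\ge-\frac12$. Restricting the supremum to $\eta\ge\eta_0$, where $0<\eta_0\le1$, lowers $2\cU$ by at most $\eta_0$. The restricted maximiser lies in $[\eta_0,1]$ and satisfies $N^{-1}\Tr(|\Xz-z|^2+\eta)^{-1}\le1$. Differentiating in the matrix $\Xz-z$ at this $\eta$, using the Cauchy--Schwarz inequality, and letting $\eta_0\to0$, we obtain
\begin{equation}\label{Lip}
\cU\text{ is $1$-Lipschitz in }\Xz-z\text{ for the norm }(N^{-1}\Tr|\cdot|^2)^{1/2}.
\end{equation}
Now apply \eqref{dual} with $k=1$ to the source $\Xz\otimes1_r$, calling the resulting matrix $Y_r$. By Laplace's method $\cU$ is the limit as $r\to\infty$ of $(2rN)^{-1}\log\E|\det(Y_r-z)|^2$. These functions are subharmonic and locally uniformly bounded above, so the continuous function $\cU$ is subharmonic. For large $|z|$ it equals $N^{-1}\log|\det(\Xz-z)|$. This confirms that $\cU$ is the potential of a compactly supported probability measure $\mu_*$.

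\subsection{The energy estimate}
Define
$$
E_1=\int\cU\,d\mu_N-\int\cU\,d\mu_*,\qquad E_2=\int\cU\,d\mu_N-\frac1{N^2}\log|\Delta(z)|^2 .
$$
Spreading two points over circles does not decrease their mean logarithmic distance. Together with \eqref{Lip} and $k\ell\ge\log(eN)$, this gives
\begin{equation}\label{split}
\cE(\tilde\mu_N-\mu_*)\le E_1+E_2+\frac{\log N+2}N\le E_1+E_2+\frac{2k\ell}N .
\end{equation}

To bound $E_1$, note from \eqref{U} that for all $\eta>0$,
$$
\det(|\Xz-z|^2+\eta)\le\frac{\det(|\Xz-z|^2+(1-\epsilon)\eta)}{(1-\epsilon)^N}\le e^{2k}\,e^{2N\cU(z)+N(1-\epsilon)\eta}.
$$
Also $\E e^{N(1-\epsilon)\Tr G^\dagger G}=\epsilon^{-k^2}$. So \eqref{dual} gives $\E|\det(Y-z)|^{2k}\le e^{2kN\cU(z)+2k^2\ell}$. Since $E_1=\int(N^{-1}\log|\det(Y-z)|-\cU(z))\,d\mu_*(z)$, Jensen's inequality yields
\begin{equation}\label{e1}
\E e^{2kNE_1}\le e^{2k^2\ell}.
\end{equation}

To bound $E_2$, let $B$ be a compression of $\Xz$ to dimension $n=N-j$, with $0\le j<k$, and put
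$$
\phi(r)=\frac{N^nr^{n-1}}{(n-1)!}\,\E\,e^{-rN\|(B-z)v\|^2}.
$$
A Gaussian integral in polar coordinates gives $\int_0^\infty\phi(r)e^{-rN\eta}dr=1/\det(|B-z|^2+\eta)$. As $\phi(r)\ge r^{n-1}\phi(1)$ for $r\le1$,
\begin{equation}\label{sph}
\phi(1)\le\frac{Ne^{N\eta}}{\det(|B-z|^2+\eta)} .
\end{equation}
Choose $\eta\in[\epsilon,1]$ with $\log\det(|\Xz-z|^2+\eta)-N\eta\ge2N\cU(z)-k$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Xz-z$. By interlacing, the $i$-th singular value of $B-z$ is at least $s_{i+2j}$ for $i\le N-2j$. Hence
$$
\frac{\det(|\Xz-z|^2+\eta)}{\det(|B-z|^2+\eta)}\le\epsilon^{-k}\prod_{i\le2k}(1+s_i^2)\le\epsilon^{-3k}(1+a^2)^{2k}(1+|z|^2)^{2k}.
$$
The last step uses the arithmetic-geometric mean inequality and $\sum_is_i^2\le N(1+a^2)(1+|z|^2)$. Since $N\le(e/\epsilon)^k$, \eqref{sph} gives $\phi(1)e^{2N\cU(z)}\le e^{4k\ell}(1+|z|^2)^{2k}$. With
$$
\chi(z)=e^{2N\cU(z)}(1+|z|^2)^{-4k}
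$$
it follows that $\pi^{-1}\int\phi(1)\chi(z)\,d^2z\le e^{4k\ell}$, uniformly in $B$. Applying \eqref{step} $k$ times, we conclude that
\begin{equation}\label{iter}
\E\sum_{i_1,\dots,i_k\ {\rm distinct}}\ \prod_{j=1}^k\frac{\chi(z_{i_j})}{\prod_{l\notin\{i_1,\dots,i_j\}}|z_{i_j}-z_l|^2}\le e^{4k^2\ell}.
\end{equation}

The sum in \eqref{iter} is at least the geometric mean of its terms. A given pair of indices occurs in the denominator, and then exactly once, when it meets $\{i_1,\dots,i_k\}$. The proportion of such terms is
$$
\vartheta=2\epsilon-\frac{k(k-1)}{N(N-1)},\qquad\text{so}\qquad\vartheta\ge\epsilon,\quad0\le2\epsilon-\vartheta\le\epsilon^2 .
$$
Put $\Xi=\int\log(1+|z|^2)\,d\mu_N$. The logarithm of the geometric mean is
$$
2\epsilon N^2\int\cU\,d\mu_N-4k^2\Xi-\vartheta\log|\Delta(z)|^2\ge\vartheta N^2E_2-\tfrac12k^2-4k^2\Xi .
$$
By Schur's and Jensen's inequalities, $e^\Xi\le1+2a^2+2N^{-1}\Tr|X|^2$. The gamma variable $N^{-1}\Tr|X|^2$ has $L^p$ norm at most $2$ for $p\le N^2$, and $5(1+a^2)\le e^\ell$. Therefore
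\begin{equation}\label{e2}
\E e^{\vartheta N^2E_2-4k^2\Xi}\le e^{5k^2\ell},\qquad\E e^{4k^2\Xi}\le e^{4k^2\ell}.
\end{equation}
Apply Markov's inequality to the three bounds in \eqref{e1} and \eqref{e2}. Outside an event of probability $3e^{-k^2\ell}$ we have $E_1\le3k\ell/2N$ and $E_2\le11k\ell/N$. With \eqref{split} this proves Theorem \ref{T2}.

\subsection{Uniqueness of the zero}
It remains to show that $\cI$ has only one zero when $s>0$. Write \eqref{Y} as $Y=A+X$, where $X$ is Ginibre with entries of variance $2\min(s,t)/N$, and $A$ is $\Xz$ plus the remaining independent Gaussian matrix. Fix $f\in C_c^\infty(\mathbb C)$ and $\delta>0$.

Outside an event of probability $e^{-N^2}$, the quantity $N^{-1}\Tr|A|^2$ is bounded. Apply Theorem \ref{T2} conditionally on $A$, with $k$ a small multiple of $N$. Then $\int f\,d\mu_N$ is within $\delta$ of $\int f\,d\mu_*=\frac1{2\pi}\int\cU\,\nabla^2f\,d^2z$, except with probability $e^{-cN^2}$. By \eqref{Lip} and Gaussian concentration in $A$, the latter is within $\delta$ of its mean, again except with probability $e^{-cN^2}$.

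If $\mu$ and $\mu'$ are zeros of $\cI$, the large deviation lower bound gives every neighbourhood of either one probability $e^{-o(N^2)}$. So $\int f\,d\mu$ and $\int f\,d\mu'$ are both within $3\delta$ of this mean for large $N$. As $f$ and $\delta$ are arbitrary, $\mu=\mu'$. This completes the proof of Theorem \ref{T1}.

\end{document}
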